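# Hiding in the Overlaps: Active Attacks on Anonymized Social Networks with log log n Accounts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An active attacker adds accounts to a social network and later uses them to locate chosen users in an anonymized copy. Backstrom, Dwork and Kleinberg gave attacks on arbitrary $n$-node networks with $(2+\delta)\log n$ and with $O(\sqrt{\log n})$ accounts. We show that, for large $n$, $\lceil\log\log n\rceil$ accounts of degree at most $\log n$ locate any $\lfloor\frac12\log n\rfloor$ users, with high probability and in near-linear time. In the worst case, $\log\log n-3$ accounts of that degree cannot even tell whether two given users are adjacent. More generally, we determine the least number of accounts to within one for every degree bound $d$ between $\Omega(\log n)$ and $n^{o(1)}$ and every number $2\le b=o(d)$ of targets. A second attack, with $O(\log\log n)$ accounts of logarithmic degree, locates most of its targets even after a small constant times $\log n$ adversarial edge changes at every node.

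**Keywords:** social networks, anonymization, active attacks, lower bounds

## 1. INTRODUCTION

**Active attacks.** A curator who publishes a social network with its names removed still publishes its structure, and some of that structure may have been put there on purpose. Backstrom, Dwork and Kleinberg [2] showed how to exploit this. Their attacker creates a few accounts, links them to targeted users, and joins them in a random pattern. Finding the pattern in the released graph exposes the targets, and with them all links among the targets.

The main theorem of [2] says that a random graph on $(2+\delta)\log n$ accounts is unique in any network with high probability. (Logarithms are base 2.) Their *walk-based attack* finds this graph in near-linear time, using accounts of degree $O(\log n)$. Their slower *cut-based attack* needs only $O(\sqrt{\log n})$ accounts. They also state, without proof, that $\Omega(\sqrt{\log n})$ accounts are necessary when the planted subgraph must be uniquely identifiable, and they regard the cut-based attack as optimal for this reason.

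Both bounds are tight for what they measure. Some graph on $(1+o(1))2^{(k-1)/2}$ nodes contains every $k$-node graph as an induced subgraph [1], so the constant 2 cannot be lowered. And with $o(\sqrt{\log n})$ accounts, the network has room for a separate copy of every graph they might induce.

**The present work: Exponentially fewer accounts.** These barriers apply only to attacks that recognize the accounts by the edges among them. There are $\binom k2$ possible edges among $k$ accounts, but the Venn diagram of their neighborhoods has $2^k-1$ regions, and the attacker controls the size of every region. We store a random signature in these sizes. With the operations allowed in [2], and with logarithmic degrees, this brings the number of accounts down to $\log\log n+O(1)$. We also prove that no attack of such degree does better.

**The nature of the attacks.** A *host* graph $G_0=(V_0,E_0)$ on $n$ nodes and distinct targets $w_1,\dots,w_b\in V_0$ are fixed in advance. The attacker knows $V_0$ and the targets, but not $E_0$. A *$(k,d)$-attack* is a randomized procedure that creates at most $k$ accounts and some edges incident to them, with every account of degree at most $d$. The resulting undirected graph $G=(V,E)$ is released with uniformly random labels. The attack *locates* the targets if it then outputs their labels in the right order.

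Our attacks work for every host and every choice of targets. Besides the targets, they link only to an arbitrary fixed pool of at most $kd$ users. Our lower bound allows links to anyone, and unlimited computation.

**Parameters of the attacks.** Fix a constant $c>0$ and suppose that
$$c\log n\le d=n^{o(1)},\qquad 2\le b\le d/2. \tag{H}$$
Put
$$\varphi(K,M)=K\log(1+M/K)+M\log(1+K/M),$$
which is the usual approximation to $\log\binom{K+M}{K}$. Let $M=2(d-b)$, and define $\kappa>0$ by
$$\varphi(\kappa,M)=\log n .$$
Our main result is a sharp threshold at $2^k=b+\kappa$. For each fixed $\varepsilon>0$, under (H):

- If $2^k\ge(1+\varepsilon)(b+\kappa)$, a $(k,d)$-attack locates the targets with probability $1-n^{-\Omega(1)}$ (Theorem 2.2). Recovery takes near-linear time if $d$ is polylogarithmic.
- If $2^k\le(1-\varepsilon)(b+\kappa)$ and $b=o(d)$, every $(k,d)$-attack succeeds with probability $o(1)$ on some host (Theorem 3.1).

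Thus for $b=o(d)$ the optimal number of accounts is $\lceil\log(b+\kappa)+o(1)\rceil$. For two targets it is $\log\log n+O(1)$ when $d=\Theta(\log n)$, and $\log\log n-\log\log\log n+O(1)$ when $d=\log^a n$ with $a>1$ fixed. The table shows some other cases.

| Attack | Accounts | Degree bound | Targets |
|---|---|---|---|
| Walk-based [2] | $(2+\delta)\log n$ | $O(\log n)$ | $\Theta(\log^2 n)$ |
| Cut-based [2] | $O(\sqrt{\log n})$ | $O(\sqrt{\log n})$ | $\Theta(\sqrt{\log n})$ |
| Theorem 2.2 | $\lceil\log\log n\rceil$ | $\log n$ | $\lfloor\frac12\log n\rfloor$ |
| Theorem 2.2 | $2\log\log n+O(1)$ | $O(\log^2 n)$ | $\Theta(\log^2 n)$ |
| Corollary 2.4 | $3$ | $\omega(n^{1/3})$ | $2$ |

Some trade-off is forced, since $k$ accounts of degree $d$ reach at most $kd$ users. But the saving in accounts need not cost extra edges. For any fixed $r$ and polylogarithmic $b$, it suffices to create $O((\log n)^{1/r})$ accounts and $O(b+\log n)$ edges in total (Corollary 2.3). This is no more edges, up to a constant factor, than either attack of [2] uses.

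The walk-based attack tolerates unknown extra links to its accounts. Section 4 shows that this too is possible with $O(\log\log n)$ accounts of logarithmic degree. There the changes may even be chosen by someone who knows the attacker's secret.

**Related work.** Two ingredients come from [2]. One is the search along paths of low-degree nodes. The other is the vector of Venn-region sizes, which appears in the passive attack of [2, Section 4] as a filter that is tested experimentally. Narayanan and Shmatikov [7] similarly use degrees and numbers of common neighbors to find seed nodes. What we add is the deliberate randomization of this vector, its analysis in an arbitrary host, and the matching lower bound.

Peng et al. [8] grow a planted seed using auxiliary information. Mauw, Ramírez-Cruz and Trujillo-Rasua [5] match the accounts together with their outside links, and give the targets well-separated fingerprints to resist noise. Their methods are heuristics evaluated by experiment, and Section 4 uses their idea of separation. Privacy measures and defenses against active attacks are studied in [6, 9], and the related problem of graph watermarking in [3]. We know of no earlier attack with a worst-case guarantee and $o(\sqrt{\log n})$ accounts.

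## 2. THE PROFILE-BASED ATTACK

We specify the attack in Section 2.1 and analyze it in Section 2.2. Section 2.3 treats other ranges of the parameters.

### 2.1 Description of the Attack

Write $[k]=\{1,\dots,k\}$, and call a nonempty subset of $[k]$ a *cell*. A *profile* $g$ assigns a nonnegative integer to each cell. The *load* of $i$ is $\sum_{S\ni i}g(S)$.

Let $Y=(y_1,\dots,y_k)$ be a sequence of distinct nodes. The *trace* on $Y$ of a node $v\notin Y$ is the set of $i$ such that $v$ is adjacent to $y_i$. The *profile of $Y$* gives, for each cell $S$, the number of nodes outside $Y$ with trace $S$.

Fix distinct cells $N_1,\dots,N_b$, one for each target. A nonempty family $\mathcal P$ of profiles is *admissible* if every $g\in\mathcal P$ satisfies:

(i) $g(N_j)=1$ for all $j$;

(ii) every load is at most $d-2$;

(iii) $g(\{1\})\ne g(\{k\})$.

**The construction.** Fix an admissible family $\mathcal P$ and a pool $U$ of $kd$ users other than the targets. (We assume $kd+b\le n$.)

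(1) Create accounts $X=(x_1,\dots,x_k)$ and the edges $(x_i,x_{i+1})$. There are no other edges inside $X$.

(2) Link $w_j$ to $x_i$ for each $i\in N_j$.

(3) Draw $g$ uniformly from $\mathcal P$.

(4) Draw uniformly a map $\sigma:U\to 2^{[k]}$ that sends no user to any $N_j$, exactly $g(S)$ users to each other cell $S$, and all remaining users to $\emptyset$. Link $u$ to $x_i$ for each $i\in\sigma(u)$.

Then $X$ has profile $g$, and every account has degree at most $d$.

**Recovering $X$ from $G$.** A *candidate* is a path $(y_1,\dots,y_k)$ in $G$ whose nodes all have degree at most $d$. A *match* is a candidate with profile $g$. We list the candidates by depth-first search and compute their profiles. If there is just one match, it is $X$, and $w_j$ is the only node with trace $N_j$ on it. This takes time $O(|E|)+n\,d^{k-1}(kd)^{O(1)}$.

### 2.2 Analysis

The difficult false matches are those that reuse some of the accounts, since their profiles are correlated with $g$. We control them by counting what a subset of the accounts can reveal. For nonempty $I\subseteq[k]$, define the *projection* of $g$ by
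$$g_I(T)=\sum_{S:\,S\cap I=T}g(S)\qquad(\emptyset\ne T\subseteq I),$$
and let $\mathcal P_I=\{g_I:g\in\mathcal P\}$.

**THEOREM 2.1.** *For every host and every admissible family $\mathcal P$, the probability that there is a match other than $X$ is at most*
$$\frac1{|\mathcal P|}\Bigl(n\,2^{k^2}d^{k-1}+k!\sum_{\emptyset\ne I\subsetneq[k]}(2^kd)^{k-|I|}\,|\mathcal P_I|\Bigr).$$

*Proof.* The *type* of a candidate $Y$ is the set $I$ of indices $i$ such that $x_i$ occurs somewhere in $Y$. The only candidates of type $[k]$ are $X$ and its reversal, and the reversal is not a match by (iii).

Fix $I\ne[k]$. Let $G_I$ be $G$ with the accounts $x_i$, $i\notin I$, deleted. This graph is determined by the map $\sigma_I(u)=\sigma(u)\cap I$. Put $L_\emptyset=n2^{k^2}d^{k-1}$, and $L_I=k!\,(2^kd)^{k-|I|}$ for $I\neq\emptyset$.

(CLAIM 1.) *There is a list $\mathcal L(\sigma_I)$ of at most $L_I$ profiles, depending only on $\sigma_I$, that contains the profile in $G$ of every candidate of type $I$.*

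Such a candidate is a path in $G_I$ whose nodes have degree at most $d$ in $G_I$. If $I=\emptyset$, there are at most $nd^{k-1}$ such paths. Otherwise, choose the positions of the accounts $x_i$, $i\in I$, in at most $k!$ ways. Then fill the other positions one at a time, each next to a filled position, in at most $d^{k-|I|}$ ways.

The profile of the path in $G$ is determined by its profile in $G_I$ and the traces on it of the $k-|I|$ deleted accounts. Each such trace has $2^k$ possible values. Listing all possibilities proves Claim 1.

(CLAIM 2.) *For $I\ne\emptyset$, the distribution of $\sigma_I$ given $g$ depends only on $g_I$.*

This distribution is invariant under permutations of $U$. Moreover, $\sigma_I$ sends exactly $g_I(T)-|\{j:N_j\cap I=T\}|$ users to each nonempty $T\subseteq I$. So $\sigma_I$ is uniform among the maps with these fiber sizes, which proves Claim 2.

A match of type $I$ implies $g\in\mathcal L(\sigma_I)$. For $I=\emptyset$ the list is not random, so this has probability at most $L_\emptyset/|\mathcal P|$. For $I\neq\emptyset$, let $\mu_h$ be the distribution of $\sigma_I$ when $g_I=h$. Then
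$$\Pr[g\in\mathcal L(\sigma_I)]=\frac1{|\mathcal P|}\sum_{h\in\mathcal P_I}\ \mathop{\mathbb E}_{s\sim\mu_h}\bigl|\{g'\in\mathcal P:g'_I=h\}\cap\mathcal L(s)\bigr|\le\frac{L_I\,|\mathcal P_I|}{|\mathcal P|}.$$
Summing over $I$ finishes the proof. ■

We now need a large family with much smaller projections. First we record some facts about $\varphi$. It is symmetric, increasing in each argument, and homogeneous of degree one, and $\partial\varphi/\partial K=\log(1+M/K)$. Hence, for all $M>0$ and $0<K'\le K$,
$$(K-K')\log(1+M/K)\le\varphi(K,M)-\varphi(K',M)\le(K-K')\log(1+M/K'),\tag{1}$$
$$K\log(1+M/K)\le\varphi(K,M)\le K\log(1+M/K)+2K.\tag{2}$$

For positive integers we have the standard bounds $2^{\varphi(K,M)}/(K+M+1)\le\binom{K+M}{K}\le2^{\varphi(K,M)}$. So there are at most $2^{\varphi(K,M)}$ ways to place at most $M$ identical items in $K$ boxes, and at least $2^{\varphi(K,M)}/(K+M+1)^2$ ways to place exactly $M$.

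Under (H) we have $d\le M\le2d$, and
$$\kappa=O(M),\qquad \kappa\log(1+M/\kappa)=\Theta(\log n),\qquad\kappa=O(\log n),\qquad\kappa\to\infty.\tag{3}$$
The first statement follows from $M\log(1+\kappa/M)\le\log n\le M/c$. The next two then follow from (2). The last holds because $\varphi(K,M)=O(\log d)=o(\log n)$ for every constant $K$.

**THEOREM 2.2.** *Assume (H), fix $\varepsilon>0$, and suppose $2^k\ge(1+\varepsilon)(b+\kappa)$. Then there is a $(k,d)$-attack that locates the targets in every host with probability $1-n^{-\Omega(1)}$. If $\log b\cdot\log d=o(\log n)$, recovery takes time $O(|E|)+n^{1+o(1)}$.*

*Proof.* We may take $k$ to be the least integer satisfying the hypothesis. Put $Q=2^k$, $\ell=\log(1+M/Q)$ and $D=Q\ell$. By (3), $k\to\infty$ and $Q=O(M)$, so $\ell=\Omega(1)$. Since $\log d\le\log M\le k+\ell$, and $\log n\le\varphi(Q,M)\le D+2Q$, we have
$$k^2+k\log d=o(D),\qquad D=\Omega(\log n).\tag{4}$$

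The signature will occupy the middle layers of the cube. Let
$$\mathcal C=\{S\subseteq[k]:\bigl||S|-k/2\bigr|\le h\},$$
where $h$ is the largest integer for which at least $b+2$ subsets lie outside $\mathcal C$. Each layer has $O(Q/\sqrt k)$ sets, so $K=|\mathcal C|\ge Q-b-o(Q)$. Also $Q-b-\kappa\ge\varepsilon Q/(1+\varepsilon)$. With $\gamma=\varepsilon/(2+2\varepsilon)$ and $n$ large, it follows that
$$\kappa+\gamma Q\le K\le Q.$$

More than two sets lie outside $\mathcal C$, so $\emptyset$ and all singletons do. Take $N_1=\{1\}$, and choose $N_2,\dots,N_b$ among the other sets outside $\mathcal C$, avoiding $\emptyset$ and $\{k\}$.

Let $M'=\lfloor(1-1/k)M\rfloor$. Define $\mathcal P$ as the set of profiles that equal 1 on each $N_j$, vanish on all other cells outside $\mathcal C$, have total $M'$ on $\mathcal C$, and satisfy
$$\sum_{S\in\mathcal C,\ S\ni i}g(S)\le M/2-2\quad\text{for all }i.\tag{5}$$
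These profiles satisfy (i)–(iii), because $M/2-2+b=d-2$.

(CLAIM 1.) $\log|\mathcal P|\ge\varphi(K,M)-o(D)$.

Choose uniformly among all placements of $M'$ identical items in the cells of $\mathcal C$. Since $\mathcal C$ is closed under complementation, exactly $K/2$ of its cells contain a given $i$. The sum in (5) is therefore beta-binomial with parameters $(M',K/2,K/2)$. Its mean is $M'/2$, and its variance is
$$\frac{M'(M'+K)}{4(K+1)}=O(M^2/Q).$$
To violate (5) it must exceed its mean by $M/(2k)-2\ge M/(4k)$. By Chebyshev's inequality, this happens for some $i$ with probability $O(k^3/Q)=o(1)$.

Hence $\log|\mathcal P|\ge\varphi(K,M')-O(\log d)$. By (1) and symmetry,
$$\varphi(K,M)-\varphi(K,M')\le(M/k+1)\log(1+K/M')=O(Q/k)=o(D).$$
With (4), this proves Claim 1.

(CLAIM 2.) *For $\emptyset\ne I\subsetneq[k]$, we have $\log|\mathcal P_I|\le\varphi(K,M)-\gamma D/3$.*

Pick $i\notin I$. Group the cells of $\mathcal C$ into classes by putting $S$ with $S\triangle\{i\}$ whenever both lie in $\mathcal C$. The projection $g_I$ is determined by the totals of $g$ on these classes. Only cells in the two extreme layers of $\mathcal C$ can be unpaired, so there are at most $K/2+O(Q/\sqrt k)\le2K/3$ classes. By (1),
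$$\log|\mathcal P_I|\le\varphi(2K/3,M)\le\varphi(K,M)-(K/3)\ell,$$
which proves Claim 2.

Finally, (1) gives $\log n=\varphi(\kappa,M)\le\varphi(K,M)-\gamma D$. All other factors in Theorem 2.1, including the number of terms, are $2^{O(k^2+k\log d)}=2^{o(D)}$. So the failure probability is at most $2^{-\gamma D/3+o(D)}$, which is $n^{-\Omega(1)}$ by (4).

For the running time, it suffices to show that $k\log d=o(\log n)$. If $b\ge\kappa$, then $k=\log b+O(1)$, and this is the hypothesis. If $b<\kappa$, then $Q=O(\kappa)$, so $D\le\varphi(Q,M)=O(\log n)$ by homogeneity, and (4) applies. ■

For example, let $d=\lfloor\log n\rfloor$ and $b=\lfloor d/2\rfloor$. Since $\varphi(\frac13,1)>1$, we have $b+\kappa\le\frac56\log n$ for large $n$. So $k=\lceil\log\log n\rceil$ suffices, and recovery takes time $O(|E|)+n2^{O((\log\log n)^2)}$.

### 2.3 Other Choices of Parameters

**Few edges.** Using only small cells saves edges at the cost of more accounts.

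**COROLLARY 2.3.** *Fix an integer $r\ge4$, and let $b\le(\log n)^{O(1)}$. There is an attack with $O((\log n)^{1/r})$ accounts and $O(b+\log n)$ edges that locates the targets in every host with probability $1-o(1)$, in time $O(|E|)+n^{1+o(1)}$.*

*Proof.* Let $k$ be least with $\binom kr\ge2\log n$. Take $N_1=\{1\}$, and take the other $N_j$ of a constant size $r'>r$ for which $\binom k{r'}\ge b$. Let $\mathcal P$ allow the values 0 and 1 freely on cells of sizes $r-1$ and $r$, with value 1 on each $N_j$ and 0 elsewhere. The attack creates $O(b+\log n)$ edges, so $\mathcal P$ is admissible for some $d=O(b+\log n)$. In particular $\log d=O(\log k)$.

We have $|\mathcal P|\ge n^2$. If $i\notin I$, the projection merges $\binom{k-1}{r-1}=\Omega(k^3)$ disjoint pairs of free cells $S$ and $S\cup\{i\}$. Each pair has four assignments but only three totals. Theorem 2.1 therefore bounds the failure probability by
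$$2^{O(k^2)}\bigl(n^{-1}+(3/4)^{\Omega(k^3)}\bigr)=o(1).$$
The time bound follows from $d^k=2^{O(k\log k)}=n^{o(1)}$. ■

**A constant number of accounts.** This becomes possible once the degrees are polynomial in $n$.

**COROLLARY 2.4.** *Fix $k\ge3$ and $1\le b\le2^{k-1}-2$, and let $d\to\infty$ with $kd+b\le n$. There is a polynomial-time $(k,d)$-attack that, in every host, fails with probability $O\bigl(n/d^{\,2^k-k-b}+1/d\bigr)$.*

*Proof.* Take $N_1=\{1\}$ and no $N_j$ equal to $\{k\}$. On the other $f=2^k-1-b$ cells, allow all values in $\{2,\dots,q+1\}$, where $q=\lfloor d/2^k\rfloor$. For large $d$ this family is admissible and has size $\Theta(d^f)$.

Since $|\mathcal P_I|=O(d^{2^{|I|}-1})$, each term of the sum in Theorem 2.1 is $O(d^{\,k-|I|+2^{|I|}-1})=O(d^{\,2^{k-1}})$. This is $O(d^{f-1})$ by the bound on $b$. The remaining term contributes $O(nd^{k-1-f})$ to the failure probability. ■

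**A numerical example.** For $n=10^8$, the cut-based attack locates 3 users with probability $0.99$, using 12 accounts of degree at most 12 [2]. Take instead $k=5$ and $b=3$, with the values $\{2,\dots,13\}$ on the 28 free cells. Then $d=210$ suffices, $|\mathcal P|=12^{28}$, and $|\mathcal P_I|\le(11\cdot2^{5-|I|}+1)^{2^{|I|}-1}$. The bound in Theorem 2.1 is below $7\cdot10^{-4}$. So five accounts of degree at most 210 identify three users with probability above $0.999$, although the worst-case search is long at this degree.

## 3. THE LOWER BOUND

We now allow an arbitrary attack. Below the threshold there are so few patterns available to the attacker that a host can contain many decoy copies of each. We use the principle, also used in [6], that an attacker cannot distinguish nodes exchanged by an automorphism.

**THEOREM 3.1.** *Assume (H) and $b=o(d)$. Fix $\varepsilon\in(0,1)$, and suppose $2^k\le(1-\varepsilon)(b+\kappa)$.*

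*(a) For every $(k,d)$-attack there is a host on which it locates the targets with probability $o(1)$.*

*(b) If $b=2$, then for every $(k,d)$-attack there is a host on which it correctly decides whether $(w_1,w_2)$ is an edge with probability at most $\frac12+o(1)$.*

*Proof.* We may take $k$ to be the largest integer satisfying the hypothesis, so that $k\to\infty$. Put
$$Q=2^k,\qquad s=\lceil\varepsilon(b+\kappa)/4\rceil,\qquad a=\max(b-s,0).$$
Note that $s\to\infty$. Call a profile *informative* if its loads are at most $d$ and at least $a$ cells have value exactly 1. An attack with fewer than $k$ accounts has a profile on $[k]$ in which the unused indices have load zero.

(CLAIM 1.) *For some constant $\eta>0$, there are at most $n^{1-\eta}$ informative profiles. If there are any, then $k=O(\log\log n)$.*

Suppose there is one. Then, for large $n$,
$$0<Q-a\le Q-b+s\le\kappa-\varepsilon(b+\kappa)/2 .$$
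Hence $Q-a\le(1-\varepsilon/2)\kappa$, and $Q=O(\kappa)=O(\log n)$. By homogeneity, $Q\log(1+M/Q)\le\varphi(Q,M)=O(\log n)$. We describe an informative profile in three steps.

First, name $a$ cells of value 1. This costs $\log\binom Qa=o(\log n)$ bits. To see this, fix $\delta>0$. If $Q\le\delta\log n$, the cost is at most $\delta\log n$. Otherwise $\kappa=\Omega(\log n)$, and (3) forces $M=O(\log n)$, with constants depending on $\delta$. Then $a\le b=o(d)=o(Q)$, so the cost is $o(Q)=o(\log n)$.

Second, give the values on cells of size at most $(\frac12-\theta)k$, where $\theta=k^{-1/4}$. Hoeffding's inequality [4] says that a sum of $m$ independent fair bits is at most $(\frac12-\theta)m$ with probability at most $e^{-2\theta^2m}$. So there are at most $\rho Q$ such cells, where $\rho=e^{-2\sqrt k}$. Their values total at most $kd\le kM$. By (2), the cost is at most
$$\varphi(\rho Q,kM)\le\rho Q\bigl(\log(1+M/Q)+\log(k/\rho)+2\bigr)=o(\log n),$$
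because $\rho\log(k/\rho)\to0$.

Third, give the values on the remaining cells, of which there are at most $(1-\varepsilon/2)\kappa$. All loads together sum to at most $kd$, so these values total at most $d/(\frac12-\theta)=(1+o(1))M$. By homogeneity, (1) and (3), the cost is at most
$$(1+o(1))\,\varphi\bigl((1-\varepsilon/2)\kappa,M\bigr)\le(1+o(1))\Bigl(\log n-\frac\varepsilon2\,\kappa\log(1+M/\kappa)\Bigr)=(1-\Omega(1))\log n .$$
This proves Claim 1.

(CLAIM 2.) *Given $G$ and the attacker's coins, the probability of locating the targets is at most $1/R$, where $R$ is the size of the orbit of $(w_1,\dots,w_b)$ under the automorphisms of $G$.*

Two labelings give the same released graph exactly when they differ by an automorphism. Within each class of such labelings, the attacker's output is fixed, while the tuple of true target labels is uniform over $R$ values. This proves Claim 2.

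For (a), let the attacker's *gadget* be the graph formed by the edges it creates and their endpoints. Up to isomorphism, it is determined by the profile and the edges among the accounts. By Claim 1, informative profiles give at most $n^{1-\eta+o(1)}$ gadgets, each with at most $k(d+1)=n^{o(1)}$ nodes.

Form a host from $t=\lceil n^{\eta/2}\rceil$ disjoint copies of each of these gadgets, padded with isolated nodes, and assign the names in $V_0$ at random. Only an $n^{-\eta/2+o(1)}$ fraction of its nodes are not isolated. The targets and the users linked to the accounts number at most $kd+b=n^{o(1)}$, and they are chosen independently of the naming. So with probability $1-o(1)$ they are all isolated in $G_0$. Assume this, so that the attacker's gadget is a union of components of $G$.

If the attacker's profile is informative, then $w_1$ is either isolated in $G$ or lies in a component with at least $t$ other copies. In both cases $R\ge t$.

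Otherwise, fewer than $b-s$ targets are alone in a cell. So more than $s$ targets have the same neighborhood in $G$ as some other node. Nodes with equal neighborhoods can be permuted freely. A class of $z\ge2$ such nodes that contains $j\ge1$ targets contributes a factor $z!/(z-j)!\ge2^{j/2}$ to the orbit. Hence $R\ge2^{s/2}$.

By Claim 2, the success probability is $o(1)$ on the random host, and therefore on some fixed host.

For (b), we have $a=0$ for large $n$, so Claim 1 counts all profiles with loads at most $d$. Include $w_1$ and $w_2$ in the gadget as marked nodes, even if the attacker does not link to them. Their traces have at most $4^k$ possibilities, so there are still at most $n^{1-\eta+o(1)}$ marked gadgets.

The host now consists of the following parts:

- the nodes $w_1$ and $w_2$, joined according to a fair bit $\beta$;
- $t$ copies of each marked gadget, with the two marked nodes of each copy joined according to an independent fair bit;
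- isolated padding nodes.

Assign all names other than $w_1,w_2$ at random. With probability $1-o(1)$, independently of the bits, every other user that the attacker links to is a padding node. Condition on this event, on the attacker's coins, and on the bits of all gadgets other than the attacker's.

The isomorphism type of $G$ is then a function of $\beta+B$, where $B$ is binomial with parameters $(t,\frac12)$. The distributions of $B$ and $B+1$ have total variation distance $O(t^{-1/2})$. So no guess of $\beta$ is right with probability above $\frac12+o(1)$. Averaging over hosts proves (b). ■

For $d=\lfloor\log n\rfloor$ and $b=2$, the inequality $\varphi(\frac15,2)<1$ gives $\kappa>\frac15\log n$ for large $n$. Part (b) therefore applies whenever $k\le\log\log n-3$.

## 4. THE CODE-BASED ATTACK

An exact profile is destroyed by one stray link. We now spend a constant factor more accounts to tolerate many changes. Let $C$ be a sufficiently large absolute constant, and put $\alpha=1/400$.

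**The construction.** Take $m$ targets $w_1,\dots,w_m$, where $C\log n\le m\le n$, adding arbitrary users if there are too few. Let $k=\lceil C\log m\rceil$.

(1) Create accounts $X=(x_1,\dots,x_k)$ and the edges $(x_i,x_{i+1})$.

(2) Draw independent uniform sets $A_1,\dots,A_m\subseteq[k]$, conditioned on *separation*: the sets $\emptyset,A_1,\dots,A_m$ have pairwise Hamming distance at least $k/3$. We view them as the columns of a $k\times m$ matrix $A$.

(3) Link $w_j$ to $x_i$ for each $i\in A_j$.

Each account has degree at most $m+2$. By Hoeffding's inequality, separation fails for an unconditioned matrix with probability at most $(m+1)^2e^{-k/18}\le\frac12$.

A *$t$-perturbation* of $G$ is a graph $\tilde G$ on the same nodes, obtained by adding and deleting edges so that each node meets at most $t$ changes. The curator releases $\tilde G$, and may choose it with full knowledge of $A$.

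**Recovering $X$ from $\tilde G$.** Consider a sequence $Y$ of $k$ distinct nodes, each of degree at most $2m$ in $\tilde G$.

(1) *Assign* column $j$ to $v$ if $v$ is the only node outside $Y$ whose trace on $Y$ is at distance less than $k/6$ from $A_j$. By separation, no node receives two columns.

(2) Call entry $(i,j)$ an *error* if column $j$ is unassigned, or if the trace of its node disagrees with $A_j$ at $i$.

(3) *Accept* $Y$ if every row has at most $13\alpha m$ errors.

**THEOREM 4.1.** *For every host and every choice of targets, the following holds with probability $1-n^{-\Omega(1)}$. For every $t\le m/400$ and every $t$-perturbation of $G$, the sequence $X$ is the only accepted sequence, and it assigns column $j$ to $w_j$ for all but at most $12t$ values of $j$.*

*Proof.* We begin with $X$ itself. At most $tk$ pairs between $X$ and $V_0$ are changed. Call a user *damaged* if at least $k/6$ of its pairs with $X$ are changed. There are at most $6t$ damaged users.

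By separation, an undamaged user has trace at distance less than $k/6$ from $A_j$ exactly when it is $w_j$. A damaged user spoils at most two columns: its own, and one that it now resembles. So all but $12t$ columns are assigned correctly, and each row has at most $12t+t\le13\alpha m$ errors. The accounts have degree at most $m+2+t\le2m$. Thus $X$ is accepted.

Now suppose that $Y\ne X$ is accepted in some perturbation. We derive a property of the unperturbed graph. Let $\Gamma(y)$ be the set of neighbors of $y$ in $G$ that lie in $V_0$. This set is fixed if $y\in V_0$, and it is determined by row $i$ of $A$ if $y=x_i$. We have $|\Gamma(y_i)|\le2m+t\le3m$.

Let $\pi$ be the assignment for $Y$, after discarding the at most $k\le\alpha m$ columns assigned to accounts. Since $\pi$ is injective, the changes at $y_i$ affect at most $t\le\alpha m$ entries of row $i$. Therefore:

$(*)$ For each $i$ and all but $15\alpha m$ columns $j$, the user $\pi(j)$ is defined, and $\pi(j)\in\Gamma(y_i)$ if and only if $i\in A_j$.

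Call position $i$ *moved* if $y_i\ne x_i$. We bound two events for an unconditioned matrix $A$. Conditioning on separation at most doubles their probabilities.

*Case 1: at least $k/10$ positions are moved.* As in the proof of [2, Theorem 2.1], we pass to disjoint parts of $X$ and $Y$. On the moved positions, draw an arc from $i$ to $i'$ when $y_i=x_{i'}$. The arcs form disjoint paths and cycles without loops, so the resulting graph is 3-colorable. Hence there is a set $I$ of $r=\lceil k/30\rceil$ positions such that no $y_i$, $i\in I$, belongs to $\{x_{i'}:i'\in I\}$.

There are at most $k^r(n+k)^r\le n^{3r}$ choices of $I$ and $(y_i)_{i\in I}$. Fix one, and reveal the rows of $A$ outside $I$. This determines the sets $\Gamma(y_i)$, $i\in I$, and we may assume each has size at most $3m$. Users then have at most $3mr$ distinct nonzero patterns of membership in these sets.

Form the $r\times m$ matrix whose column $j$ is the pattern of $\pi(j)$, or zero if $\pi(j)$ is undefined. It belongs to a set of at most $(3mr+1)^m$ matrices determined by what has been revealed. By $(*)$, it differs from the unrevealed rows of $A$ in at most $15\alpha mr\le mr/4$ entries. For each fixed matrix this has probability at most $e^{-mr/8}$. So Case 1 has probability at most
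$$n^{3r}(3mr+1)^m e^{-mr/8}\le e^{-mr/16}.$$
Here we used $m\ge C\log n$ and $r\ge(C/30)\log m$, with $C$ large.

*Case 2: fewer than $k/10$ positions are moved, and separation holds.* Suppose $\pi(j)$ is defined and differs from $w_j$. Its trace on $X$ in $G$ is empty or is another column. That trace differs from $A_j$ in at least $k/3-k/10>k/5$ unmoved positions, and each of these is an exception in $(*)$. There are at most $15\alpha mk$ exceptions in all, so there are at most $75\alpha m$ such columns $j$.

Choose a moved position $i$. For all but $90\alpha m\le m/4$ columns $j$, we now have $w_j\in\Gamma(y_i)$ if and only if $i\in A_j$. But for any fixed node $y\ne x_i$, the set $\Gamma(y)$ is independent of row $i$. A union bound over $i$ and $y$ shows that Case 2 has probability at most $k(n+k)e^{-m/8}$.

Both bounds are $n^{-\Omega(1)}$. Neither event refers to a particular perturbation, so the conclusion holds for all perturbations at once. ■

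If the $k-1$ path edges survive, we need only test paths, and recovery takes time $O(|E|)+n2^{O(\log^2m)}$. This is near-linear for polylogarithmic $m$. If they may be deleted, we test all sequences, in time $n^{k+O(1)}$.

Consider in particular the situation at the end of [2, Section 2.2]. Other users add $O(\log n)$ unknown links to each account, and the targets remain identifiable by their traces. Taking $m=O(\log n)$ large enough, Theorem 4.1 finds $X$ in near-linear time, and hence finds every target, with $O(\log\log n)$ accounts. Under general perturbations some loss is unavoidable: for $t\ge k$, the curator can simply disconnect $t$ targets from $X$.

## 5. DISCUSSION

The number of accounts an active attacker needs is governed by the number of neighborhood patterns it can create. At logarithmic degree, this makes $\log\log n+O(1)$ accounts both necessary and sufficient for two targets. A curator who limits the number of fake accounts therefore gets much less protection than the earlier bounds suggest.

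Our threshold does not cover $d=o(\log n)$, and the lower bound is sharp only for $b=o(d)$. For a constant number of accounts, we have not determined the best exponent of $n$ in the degree. We also do not know whether the code-based attack admits polynomial-time recovery when its path edges are deleted.

Finally, all of our results concern worst-case hosts, and we have not studied detection. Accounts with heavily overlapping neighborhoods may be conspicuous in real networks. It would be interesting to know how many accounts are needed when the attack must also remain hidden.
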